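# Optimal Policies for Strategically Selected Samples Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent draws $n$ samples from either a good or a bad distribution and shows $m$ of them to a principal, hoping to be accepted. Zhang, Cheng and Conitzer showed that the principal's optimal policy is a likelihood ratio test when $m=1$ or $m=n$. They asked whether, in between, optimal policies have a natural structure and can be computed efficiently. We answer both questions negatively, even for piecewise constant distributions with rational probabilities. When three of four samples are shown, it is undecidable whether a given accuracy can be achieved. There is also a single pair of distributions for which optimal policies exist but none is computable. For every fixed $1<m<n$, approximating the optimum to inverse polynomial accuracy is NP-hard.

## 1. Introduction

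Deciding which of two known distributions produced a sample is the most basic problem in statistics, and the Neyman–Pearson lemma solves it exactly. The lemma assumes that the decision maker sees the data as it was drawn. Often she sees only a part of it, chosen by someone with a stake in her decision.

Zhang et al. (2019) model this as follows. An *agent* holds $n$ independent samples from a good or a bad distribution. A *principal* can inspect $m$ of them, and announces which reports she will accept. The agent cannot forge samples, but he submits an acceptable report whenever he has one.

For example, a laboratory may run four trials of a device and send three to a certification board. The board knows how the results are distributed for sound and for faulty devices. If it could read all four trials, it would multiply their likelihood ratios and compare the product with a threshold. One might expect that the laboratory's freedom to hide one trial calls for only a modest correction to this rule. We show that it makes the board's problem as hard as the halting problem.

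### 1.1. Our Results

We study one good and one bad distribution with $1<m<n$, the case that Zhang et al. (2019) identify as their main open problem. We address three questions.

1. Do optimal policies have a natural structure?
2. Can an optimal policy, or its performance, be computed at all?
3. Can it be approximated efficiently?

For question (1), we show that when $(m,n)=(3,4)$, optimality can force the accepted reports to follow any prescribed 3-uniform hypergraph (Corollary 1). This follows from our main technical result, which programs the principal's optimization problem through the two distributions alone (Theorem 1).

For question (2), we show that for every fixed $m\ge3$ and $n=m+1$, it is undecidable whether the optimum reaches a given value. It is also undecidable whether given acceptance probabilities can be met (Theorem 2). For $m=1$, the latter problem is solvable in polynomial time, even with many distributions (Zhang et al., 2019, Theorem 6). We also construct one instance whose optimal policies are all uncomputable (Theorem 3).

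For question (3), exhaustive search approximates the optimum to any accuracy (Proposition 1). However, for every fixed $1<m<n$, inverse polynomial accuracy is NP-hard (Theorem 4).

### 1.2. Related Research

Zhang et al. (2019) give an example with $(m,n)=(2,3)$ in which a Pareto optimal policy does not rank the samples. Their hardness results need either atoms, which turn target probabilities into a knapsack problem, or many bad distributions. Ours need neither. Di Tillio et al. (2021) study when selecting the highest observations helps or hurts an evaluator. Wang (2026) studies communication costs when a sender directs a verifier's limited inspections.

The model is a special case of the persuasion problem of Glazer & Rubinstein (2006). That problem is NP-hard (Sher, 2014) and hard to approximate (Hoefer et al., 2021), and related mechanism design problems are also NP-hard (Zhang et al., 2021). These reductions design the relation that says which states can send which messages. Here that relation is fixed, and the samples are i.i.d. Those problems are also finite, and hence decidable.

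In extremal combinatorics, Hatami & Norine (2011) proved that linear inequalities between graph densities are undecidable. Cooper et al. (2018) showed that finitely forcible graph limits can be arbitrarily complicated, and Li & Liu (2026) study computability in hypergraph Turán theory. From this literature we borrow the idea of forcing a structure by a nonnegative density expression (see also Lovász & Szegedy, 2011). In those settings, one chooses which configurations are counted or forbidden. In ours, the configurations are fixed, and the input supplies only two numbers for each piece of the sample space. Overcoming this restriction is the main work of the paper.

## 2. Preliminaries

The sample space consists of finitely many *pieces*, each a copy of $[0,1]$. The position of a sample within its piece is its *tag*. An *instance* gives each piece $i$ positive rational weights $g_i$ and $b_i$, with totals $G$ and $B$. The good distribution picks piece $i$ with probability $g_i/G$ and then picks a uniform tag. The bad distribution is defined likewise. Tags are thus the irrelevant information of Zhang et al. (2019).

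A *dataset* consists of $n$ samples and a *report* of $m$ samples. The *profile* of either is its multiset of pieces. We describe a *policy* by a symmetric measurable function $H$ that is $1$ on rejected reports and $0$ on accepted ones. The agent fails on dataset $D$ exactly when
$$K(D):=\prod_{R\subseteq D,\ |R|=m}H(R)=1.$$
Let $p_g$ and $p_b$ be the probabilities of acceptance under the two distributions, and let
$$\mathrm{OPT}=\sup_H\,(p_g-p_b).$$
With a uniform prior, the optimal error probability is $(1-\mathrm{OPT})/2$. Randomized policies do not increase $\mathrm{OPT}$ (Zhang et al., 2019, Corollary 1).

In constructions it is convenient not to normalize. A superscript denotes a product, so $g^D=\prod_{x\in D}g_x$. We work with the utility
$$U(H)=G^np_g-B^np_b=\int(1-K(D))\,(g^D-b^D)\,dD.$$
All integrals are over ordered tuples. When $G=B$, we have $\sup U=G^n\cdot\mathrm{OPT}$.

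### 2.1. Illustrative Examples

Two examples with $(m,n)=(2,3)$ explain where the complexity comes from. The first is the idea behind Proposition 3 of Zhang et al. (2019).

**Example 1.** Split the sample space into two cells of equal probability, and accept two samples if they lie in the same cell. Every dataset is accepted, although only half of all pairs are. Such a policy is useful when bad agents seldom have more than two usable samples.

**Example 2.** Suppose that the policy matches samples within cells of masses $\mu_j$, and add a very rare piece. For a rare sample $x$, the principal must choose the set $S$ of samples $s$ for which $\{x,s\}$ is rejected. A dataset $\{x,s,t\}$ then fails when $s$ and $t$ lie in $S$ and in different cells. If $S$ is a union of cells, this event has mass $\mu(S)^2-\sum_{j\in S}\mu_j^2$. With a suitable linear cost for accepting reports, the principal's loss becomes $(\mu(S)-\gamma)^2$ plus a constant. She is therefore solving a subset sum problem.

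## 3. Basic Results

We first give a condition under which a family of reports should be rejected.

**Lemma 1.** *Let $o$ be a piece and $\mathcal R$ a set of reports. Suppose that every dataset $D$ formed from a report in $\mathcal R$ and $n-m$ samples from $o$ contains only reports in $\mathcal R$, and satisfies $b^D/g^D>\binom nm(G/g_o)^{n-m}$. Then rejecting all of $\mathcal R$ strictly increases $U$, unless it changes only a null set.*

*Proof.* Let $\Delta>0$ be the $g$-measure of the accepted reports in $\mathcal R$. The $g$-measure of accepted datasets falls by at most $\binom nmG^{n-m}\Delta$. Appending samples from $o$ gives newly rejected datasets of $g$-measure $g_o^{n-m}\Delta$. Their $b$-measure exceeds $\binom nmG^{n-m}\Delta$. ∎

The next lemma lets us increase $m$ and normalize the weights.

**Lemma 2.** *By adding one piece, an instance for $(m,n)$ can be turned into*

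*(a) an instance for $(m+1,n+1)$; or*

*(b) if $B\ge G+1$, an instance for $(m,n)$ with equal totals.*

*In both cases $\sup U$ changes by an explicit increasing affine map. Each old policy has an extension whose acceptance probabilities and utility are explicit affine functions of the old ones. In case (b), optimal policies extend and restrict to optimal policies.*

*Proof.* (a) Multiply every $b_i$ by a large $\lambda$, and add a piece $z$ with $g_z=1$ and $b_z=\lambda^{-n}$. A dataset with $j$ samples from $z$ and remaining part $D$ has weight $g^D-\lambda^{(n+1)(1-j)}b^D$, in terms of the old weights. By Lemma 1, reports with no sample from $z$ should be rejected. The weight is positive for $j\ge2$, so reports with at least two samples from $z$ may all be accepted. The new utility is then a constant plus $(n+1)\int_0^1U(H(z,\cdot))\,dz$.

(b) Add a piece $z$ with $b_z$ small and $g_z=B-G+b_z$. Every dataset that meets $z$ has positive weight. Accepting every report that meets $z$ accepts all these datasets and affects no others. ∎

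For fixed $n$, if all weights and their reciprocals are polynomially bounded, they remain so after these operations.

Finally, the optimum can always be approximated.

**Proposition 1.** *Cut each piece into $r$ equal intervals. Among the finitely many policies that depend only on these intervals, one has $p_g-p_b\ge\mathrm{OPT}-n^2/r$.*

*Proof.* Given a policy, choose a uniformly random representative of each interval, and decide each report by its representatives. When the $n$ samples lie in distinct intervals, the expected decision is unchanged. Under either distribution, they fail to do so with probability at most $\binom n2/r$. ∎

## 4. Optimal Policies Can Have Any Structure

Throughout this section, $(m,n)=(3,4)$.

**Definition 1.** A *pattern* on a finite set $V$ labels each 3-element multiset from $V$ as *accept*, *reject* or *free*. Every multiset $vvv$ must be labeled accept, and every free multiset must have three distinct elements.

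**Theorem 1.** *Given a pattern, one can compute a rational $\epsilon>0$ and rationals $\omega_D\in(0,1]$, indexed by the 4-element multisets from $V$, with the following property.*

*Take any positive rational masses $(\mu_v)_{v\in V}$ with sum at most $\epsilon$, and any rationals $\kappa_T\in[-\epsilon,\epsilon]$ for the free multisets $T$. Then one can compute an instance whose pieces include $V$, with $g_v=\mu_v$ and $B\ge G+1$, together with a rational $u_0$ and a decision for every profile that is not free. These decisions agree with the pattern, and:*

1. *Overwriting a policy with these decisions strictly increases $U$, unless it changes only a null set.*
2. *Every policy that makes these decisions has $U=u_0-4\Psi$, where*
$$\Psi=\frac14\int\omega_DK(D)\,d\mu^4+\sum_{T\text{ free}}\kappa_T\int_TH\,d\mu^3.\tag{1}$$

*Here $\mu$ spreads mass $\mu_v$ uniformly over piece $v$. The first integral is over datasets from $V$, and $\int_T$ is over reports with profile $T$.*

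Taking no free multisets and applying Lemma 2(b) gives the following.

**Corollary 1.** *For every 3-uniform hypergraph on $V$, there is a pair of distributions with the following property. Optimal policies exist, and up to a null set, each of them accepts three samples from distinct pieces of $V$ exactly when those pieces form an edge.*

To prove Theorem 1, we make the pieces in $V$ rare and add common pieces called *cells*. Next to one rare sample, an optimal policy will match cells as in Example 1. Next to two rare samples, it will solve a subset sum problem as in Example 2. The intersections of the solutions then determine the decision on three rare samples.

### 4.1. Masses, Costs and Local Problems

Give each cell and each rare piece $i$ a *mass* $\mu_i$ and a *cost* $c_i$. Add a *junk* piece $o$. For positive parameters $C,h,\tau$, set
$$g_i=\mu_i,\qquad b_i=\tau\mu_ic_i,\qquad g_o=h,\qquad b_o=C\tau^{-3}.$$
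A dataset with at least two junk samples has $b^D/g^D=\Omega(\tau^{-4})$. So for small $\tau$, Lemma 1 shows that all reports containing junk should be rejected. After this, $U$ is a constant minus $4L$, where
$$L=\frac14\int\omega K\,d\mu^4-\int\pi H\,d\mu^3,\qquad \omega(D)=1-\tau^4c^D,\quad \pi(R)=Cc^R-h.\tag{2}$$
Both integrals are over non-junk samples. The second accounts for datasets with exactly one junk sample.

Let $Y$ be the union of the cells. A *pair* is a 2-element multiset from $V$. We will assign a union of cells $S_e$ to each pair $e$. Consider the following minimization problems, each with a *target* solution. Integrals are with respect to $\mu$.

- $L_\emptyset$ is the functional (2) restricted to $Y$. Its target rejects every report.
- For $v\in V$ and symmetric $H':Y^2\to\{0,1\}$, let
$$L_v(H')=\int_{Y^3}\omega(vstu)H'(s,t)H'(t,u)H'(s,u)-3\int_{Y^2}\pi(vst)H'(s,t).$$
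Its target has $H'(s,t)=0$ exactly when $s$ and $t$ share a cell.
- For a pair $e$ and $S\subseteq Y$, let
$$L_e(S)=\int_{S^2}\omega(est)\,\mathbf 1[s,t\text{ in different cells}]-2\int_S\pi(es).$$
Its target is $S_e$.

A problem is *rigid* with constant $\rho>0$ if its value at any solution exceeds the target value by at least $\rho$ times the $L^1$ distance to the target.

Rigidity survives small perturbations. Indeed, changing the parameters by $\xi$ adds an $O(\xi)$-Lipschitz functional to the objective, and so reduces $\rho$ by $O(\xi)$. The implied constants are explicit in the number of cells and in bounds on the parameters. The masses of the rare pieces do not enter these problems.

For a 3-element multiset $T$ from $V$, put
$$I_T=\bigcap_{e\subset T}S_e,\qquad \kappa(T)=\sum_{j\in I_T}\mu_j\,\omega(Tj)-\pi(T).\tag{3}$$

**Lemma 3.** *Suppose that all the local problems are rigid with constant $\rho$, that $0\le\omega\le1$, and that the rare pieces have total mass at most $\epsilon<\rho/3$. Then imposing the targets on all reports that meet $Y$ strictly decreases $L$, unless it changes only a null set. Afterwards, up to a constant,*
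$$L=\frac14\int\omega K\,d\mu^4+\int\kappa H\,d\mu^3,\tag{4}$$
*where both integrals are over rare samples.*

*Proof.* Split $L$ into levels $0,\dots,4$ by the number of rare samples in the tuple being integrated. For $i=0,1,2$ in turn, impose the targets on reports with $i$ rare samples. Let $\Delta_i$ be the $\mu^3$-measure of the reports changed in step $i$. This step affects only levels $i$ and $i+1$.

Level $0$ is $L_\emptyset$. After step $0$, level $1$ is the integral of $L_v(H(x,\cdot,\cdot))$ over rare samples $x$, where $v$ is the piece of $x$. After step $1$, level $2$ is $\frac32$ times the integral of $L_e(\{s:H(x,y,s)=1\})$ over rare $x,y$, where $e$ is their profile.

Hence step $i$ lowers level $i$ by at least $\rho\Delta_i/3$. It changes level $i+1$ by at most $\epsilon\Delta_i$, since the additional sample must be rare. At the end, levels $0,1,2$ are constant, and levels $3$ and $4$ give (4). ∎

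### 4.2. One Rare Sample

We first work with $\tau=0$ and real parameters. The following lemma makes matching within cells optimal. Its proof starts with an inclusion–exclusion count of triangles, as in Goodman (1959).

**Lemma 4.** *Let $\tau=0$, $c_v=1$, $C\ge16$ and $M=\mu(Y)+h$. Suppose that the cell masses lie in $[1/5,2]$ and differ pairwise by at least $\Delta\in(0,1]$. Suppose also that every cell has $c_j\ge1$ and*
$$Cc_j^2=M-\tfrac43\mu_j.\tag{5}$$
*Then $L_v$ is rigid with constant $\Omega(\Delta^2)$.*

*Proof.* Let $A=1-H'$ be the graph of accepted pairs. Let $\Gamma_s$ be the neighborhood of $s$, and let $d_s=\mu(\Gamma_s)$. Write $\mu_s$ and $c_s$ for the mass and cost of the cell of $s$. Define
$$f_s=d_s-\mu_s,\qquad \Lambda=\iint(1-A(s,t))\,\mu(\Gamma_s\cap\Gamma_t),\qquad \mathcal E=2\int f^2+\Lambda.$$
The triangles of $A$ have measure $\int d^2-\Lambda$. By inclusion–exclusion, $L_v$ is a constant plus
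$$3\iint A\,(Cc_sc_t-M)+2\int d^2+\Lambda.$$
By (5), $Cc_sc_t-M=-\frac23(\mu_s+\mu_t)-\frac C2(c_s-c_t)^2$. Completing the square gives
$$L_v-L_v(\text{target})=\mathcal E-\frac{3C}2\iint A\,(c_s-c_t)^2\ \ge\ \mathcal E-\frac2{3C}\iint A\,(\mu_s-\mu_t)^2.\tag{6}$$
The inequality uses $|c_s-c_t|\le\frac2{3C}|\mu_s-\mu_t|$, which also follows from (5).

Now $|\mu_s-\mu_t|$ is at most $2$ and at most $|f_s|+|f_t|+|d_s-d_t|$. Therefore
$$(\mu_s-\mu_t)^2\le3\min(2,|f_s|)^2+3\min(2,|f_t|)^2+6|d_s-d_t|.$$
Since $d_s\le2+|f_s|$, we have $d_s\min(2,|f_s|)^2\le4f_s^2$. We also have $\iint A\,|d_s-d_t|\le\iint A\,\mu(\Gamma_s\triangle\Gamma_t)=2\Lambda$. Together these give
$$\iint A\,(\mu_s-\mu_t)^2\le12\mathcal E.$$
So (6) is at least $\mathcal E/2$. Moreover, the accepted pairs between different cells have measure $Z\le12\mathcal E/\Delta^2$.

It remains to bound the rejected pairs within cells. Let $z_s$ be the mass of non-neighbors of $s$ inside its cell, and $y_s$ the mass of its neighbors outside. Two samples in the same cell have common neighborhood of mass at least $\mu_s-z_s-z_t$. Hence $\Lambda\ge\int z_s(\mu_s-2z_s)$.

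From $z_s=y_s-f_s$ and $z_s\le2$, we get $z_s^2\le2y_s+(z_s^2+f_s^2)/2$, that is, $z_s^2\le4y_s+f_s^2$. Thus $\int\mu_sz_s\le\mathcal E+8Z$. The distance to the target is $Z+\int z_s=O(\mathcal E/\Delta^2)$. ∎

### 4.3. Two and Three Rare Samples

Condition (5) determines the costs from the masses. To obtain a subset sum problem as in Example 2, we need a second relation between them. We will choose parameters at which the two relations agree to second order, and let rigidity absorb the difference.

**Lemma 5.** *For every pattern, there are cells, sets $S_e$ and real parameters, with $\tau=0$, such that:*

1. *all the local problems are rigid;*
2. *$\kappa(T)$ is positive, negative or zero according as $T$ is labeled accept, reject or free;*
3. *each free $T$ has a* tuning cell *that lies in $I_T$ and in no other $I_{T'}$.*

*Proof.* **Step 1: the global parameters.** For $a>4/3$, let
$$C=\frac4{3a^2(3a-4)},\qquad M=\frac43+Ca^2,\qquad \gamma=1+Ca-\frac2{3a}.$$
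Define
$$c(\mu)=\sqrt{(M-4\mu/3)/C},\qquad \theta(\mu)=2\gamma\mu-\mu^2-2C\mu\,c(\mu).$$
We have $c(1)=a$, $c'=-2/(3Cc)$ and $c''=-4/(9C^2c^3)$. It follows that
$$\theta(1)=1-\frac4{3a},\qquad \theta'(1)=\theta''(1)=0.\tag{7}$$
As $a\downarrow4/3$, we have $C\to\infty$ and $\theta'''=O(1/C)$ on $[0,2]$. Thus $\theta\to0$ and $c\to4/3$ uniformly on $[0,2]$. In addition, $\gamma-C\to\infty$ and
$$3(M-\gamma)-4(\gamma-C)=-3+\frac{14}{3a}+\frac{4(a-1)}{3a^2}\longrightarrow\frac34.$$

By continuity, we may choose $a$ arbitrarily close to $4/3$ with $\gamma-C=3\ell$ for an integer $\ell$. Then $M-\gamma=4\ell+\mu_*$, where $\mu_*\to1/4$. Choose $h\in(0,1]$ so that $q=C-h$ is an integer. Set $k=q+3\ell$ and $N=k+4\ell$. Then
$$\gamma=k+h,\qquad M=N+\mu_*+h,\qquad k/N\to3/4,\qquad q/N\to9/16.$$
We use $N$ *regular* cells of mass close to $1$, and one *extra* cell of mass $\mu_*$ and cost $c(\mu_*)$. The extra cell belongs to no $S_e$.

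**Step 2: the sets $S_e$.** The *signature* of a regular cell is the vector $y$ with $y_e=1$ if the cell lies in $S_e$, and $y_e=0$ otherwise. We arrange that:

- every signature occurs at least twice;
- every $S_e$ has $k$ cells;
- for $T$ not of the form $vvv$, the set $I_T$ has $q+1$, $q-1$ or $q$ cells according as $T$ is labeled accept, reject or free.

Consider the following random signature, in which each bit is $1$ with probability $3/4$. The bits $y_{vv}$ are independent of everything else. The remaining bits are all equal with probability $3/7$, and are independent otherwise. Every signature has positive probability. For $T$ not of the form $vvv$, membership in $I_T$ has probability $9/16$, because
$$(3/4)^2=\tfrac37\cdot\tfrac34+\tfrac47\cdot(3/4)^3=9/16.$$

Allocate the $N$ cells in these proportions, rounding to integers. All required counts are then correct up to $o(N)$. Correct each $|I_T|$ by adding or removing cells whose signature consists of exactly the pairs in $T$. This does not affect the other required intersection counts. Then correct each $|S_e|$ with cells of signature $\{e\}$, and the total with cells of empty signature. These corrections are possible for large $N$, since every signature has $\Theta(N)$ cells.

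For a free $T$, any cell whose signature consists of exactly its three pairs is a tuning cell.

Let $W\subseteq\mathbb R^N$ be spanned by the all-ones vector and the indicators of the sets $S_e$ and of the sets $I_T$ with $T$ free.

*Claim: if a set $S$ of $k$ regular cells has its indicator in $W$, then $S=S_e$ for some $e$.*

Such an indicator is a function of the signature of the form
$$\alpha_0+\sum_e\alpha_ey_e+\sum_{T\text{ free}}\beta_T\prod_{e\subset T}y_e.$$
It takes values in $\{0,1\}$ on all signatures. After complementing if necessary, assume that $\alpha_0=0$. Signatures with one or two ones show that at most one $\alpha_e$ is nonzero, and that it then equals $1$.

View each free $T$ as a triangle of pairs. A union of two triangles, or of a triangle and a pair, contains no further triangle. Evaluate the function on triangles and on these unions. If all $\alpha_e$ vanish, at most one $\beta_T$ is nonzero, and it equals $1$. If $\alpha_e=1$, then $\beta_T=0$ unless $e\subset T$. Among the remaining $\beta_T$, at most one is nonzero, and it equals $-1$.

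So $S$ or its complement is $\emptyset$, $I_T$, $S_e$, or $S_e\setminus I_T$ with $e\subset T$. As fractions of $N$, the sizes of these sets tend to $0,\frac9{16},\frac34,\frac3{16}$. The sizes of their complements tend to $1,\frac7{16},\frac14,\frac{13}{16}$. Only $S_e$ can have size $k$, which proves the claim.

From now on $a$ is fixed, sufficiently close to $4/3$.

**Step 3: the masses.** Number the elements of $V$, and order the pairs $vw$ by the distinct numbers $3^v+3^w$. Choose a rational $x\in W^\perp$ such that:

- (i) $\sum_{j\in S_e}x_j^2$ strictly decreases along this order;
- (ii) the coordinates of $x$ are distinct;
- (iii) $\sum_{j\in S}x_j\ne0$ whenever the indicator of $S$ is not in $W$.

Condition (i) holds on a nonempty open subset of $W^\perp$. To see this, put opposite values of a suitable size on two cells of signature $\{e\}$, for each $e$. Conditions (ii) and (iii) exclude finitely many proper subspaces. For (ii), note that vectors in $W$ are constant on each signature class and that each class has at least two cells, so $W$ contains no difference of two standard basis vectors.

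Set $\mu_j=1+\delta x_j$ and $c_j=c(\mu_j)$ for the regular cells, and set every $c_v=1$. For small $\delta>0$, Lemma 4 shows that each $L_v$ is rigid with constant $\Omega(\delta^2)$.

Write $\theta_j=2\gamma\mu_j-\mu_j^2-2C\mu_jc_j$. By (7), changing each regular cost by $O(\delta^3)$ makes $\theta_j=\theta(1)$ exactly. For small $\delta$, each $L_v$ remains rigid after this change.

The problem $L_\emptyset$ is rigid too. On $Y^3$, the ratio $\pi/\mu(Y)$ is close to $4/3$. Accepting reports of measure $\Delta$ saves at most $\mu(Y)\Delta$ in the first term of (2), and costs at least $(\min\pi)\Delta$ in the second.

Now consider $L_e$. It is multilinear in the masses $\mu(S\cap j)$. By independent rounding of these masses, it is rigid as soon as its target is the unique best union of cells. For a union of cells, up to a constant,
$$L_e(S)=(\mu(S)-k)^2+\sum_{j\in S}\theta_j.$$
Recall that $\mu_*$ is close to $1/4$, and that $\delta$ and all the $\theta_j$ are small. So a minimizer has exactly $k$ regular cells and omits the extra cell. On such sets the second term is constant. By (iii) and the claim, the first term vanishes exactly on the sets $S_{e'}$. Thus the minimizers of each $L_e$ among unions of cells are precisely all the sets $S_{e'}$.

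Finally, $\kappa(T)=\mu(I_T)-q$. This is zero for free $T$, since $x\in W^\perp$. It has the required sign for all other $T$, including $T=vvv$ because $k>q$. Fix $\delta$.

**Step 4: breaking the ties.** Set $c_v=(1+\eta)^{3^v}$ for a small $\eta>0$. List the pairs in order as $e_1,e_2,\dots$, so that the numbers $\lambda_i=c^{e_i}$ increase. Change the mass of each tuning cell by $O(\eta)$ to restore $\kappa(T)=0$ for free $T$.

For a union of cells, $L_{e_i}(S)=\varphi_S(\lambda_i)$. Here $\varphi_S$ is a line with slope $-2C\sum_{j\in S}\mu_jc_j$, and its intercept does not depend on the costs. At $\eta=0$, the lines $\varphi_{S_e}$ meet at $\lambda=1$, and their slopes equal a constant plus $\delta^2\sum_{j\in S_e}x_j^2$. By (i), these slopes strictly decrease along the order.

For $i=1,2,\dots$ in turn, change the cost of one cell of signature $\{e_{i+1}\}$ by $O(\eta)$, so that the lines of $S_{e_i}$ and $S_{e_{i+1}}$ cross at $(\lambda_i+\lambda_{i+1})/2$. Among the lines $\varphi_{S_e}$, this moves only that of $S_{e_{i+1}}$. It leaves every $\kappa(T)$ unchanged.

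The slopes still decrease and the crossing points increase. So the line of $S_{e_i}$ is the unique lowest of these lines at $\lambda_i$. All other unions of cells were worse by a margin independent of $\eta$. Hence each $L_e$ is rigid for small $\eta$. The other rigidity and sign conditions persist. ∎

### 4.4. Proof of Theorem 1

Start from Lemma 5. Replace its parameters by nearby rationals, and take a small rational $\tau>0$. Let $\omega_D=1-\tau^4c^D$.

By (3), the equation $\kappa(T)=\kappa_T$ is linear in the mass of the tuning cell of $T$, and involves no other tuning cell. We may therefore solve all these equations in rationals. If the perturbations and $\epsilon$ are small enough, the following hold for all permitted masses $\mu_v$ and values $\kappa_T$:

- Lemma 1 applies to the junk piece, $B\ge G+1$, and $0<\omega\le1$;
- the local problems are rigid with a constant greater than $3\epsilon$;
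- every $T$ that is not free has $|\kappa(T)|>\epsilon$, with the sign given by Lemma 5.

Apply Lemma 1 and then Lemma 3. In (4), changing rare reports of measure $\Delta$ changes the first term by at most $\epsilon\Delta$. So every profile that is not free should be decided by the sign of $\kappa(T)$, which agrees with the pattern. What remains is (1) plus a rational constant.

The construction is effective. Its parameters are real algebraic numbers, and each requirement that a parameter be small or large comes from finitely many explicit inequalities. ∎

## 5. Optimal Policies Cannot Be Computed

We now state the main results.

**Theorem 2.** *Fix $m\ge3$ and $n=m+1$. For one good and one bad piecewise constant distribution with rational probabilities, the following problems are undecidable.*

1. *Given a rational $v$, is $\mathrm{OPT}\ge v$?*
2. *Given rationals $p_g^*$ and $p_b^*$, is there a policy with $p_g\ge p_g^*$ and $p_b\le p_b^*$?*

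*This holds whether or not randomized policies are allowed.*

Call a policy *computable* if an algorithm, given $r$, outputs a finite union of rational boxes whose symmetric difference with the accepted set has measure at most $2^{-r}$. This includes every policy evaluated by a program that reads the digits of the tags and halts on almost every report.

**Theorem 3.** *For $(m,n)=(3,4)$, there is a pair of such distributions for which $\mathrm{OPT}$ is attained, but not by any computable policy. Nor is it attained by any policy that depends only on a finite measurable partition of the sample space.*

The proofs have two parts. We first make the principal minimize a density expression of our choice. We then encode a counter machine in such an expression.

### 5.1. Density Expressions

Take finitely many *sorts* (at least three), each a copy of $[0,1]$. Take finitely many relation symbols, each attached to two distinct sorts and interpreted as a measurable $\{0,1\}$-valued function. A *literal* is a relation $R$ or its complement $1-R$. There are two kinds of *terms*:

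- A *triangle* is $\iiint A_1(x,y)A_2(y,z)A_3(x,z)$, where $x,y,z$ range over distinct sorts and each $A_i$ is a literal or the constant $1$.
- A *square* is $\int\left(\int A(x,y)\,dy\right)^2dx$, where $A$ is a literal.

A *density expression* $F$ is a rational constant plus a positive rational combination of terms. Triangles may also be given negative coefficients, since
$$-A_1A_2A_3=-1+(1-A_1)+A_1(1-A_2)+A_1A_2(1-A_3).$$

**Lemma 6.** *Given $F$, one can compute an instance for $(3,4)$ and rationals $u$ and $\sigma>0$ with $\sup U=u-\sigma\inf F$. If the infimum is attained, so is the supremum. Moreover, each relation $R$ has a profile of three distinct pieces such that every optimal policy satisfies $H(\cdot,x,y)=R(x,y)$ almost everywhere on these profiles, for some minimizer of $F$.*

*Proof.* Let $V$ consist of the sorts together with some *names*. Each relation $R$ has two *master* names, one for each of its literals. Each term has one name.

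The free multisets are as follows. A master name $\nu$ for a relation on sorts $x,y$ has the free multiset $\nu xy$. A term name $\nu$ has a free multiset $\nu xy$ for each of its literal factors, where $x,y$ are the sorts of that factor.

*Link* the two master names of each relation. For each literal factor of a term, link the term's name to the master name of the opposite literal. Call the following 4-element multisets *intended*:

- $\nu\nu'xy$, for a link that concerns sorts $x,y$;
- $\nu xyz$, for a triangle with name $\nu$;
- $\nu xyy$, for a square with name $\nu$ and inner variable of sort $y$.

Label a 3-element multiset that is not free as reject if it lies in an intended multiset, and as accept otherwise. This is a pattern.

We check that no unintended interactions arise. Consider a 4-element multiset with no accepted triple and with at least two free triples, counted with multiplicity.

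- If it has two names, it is $\nu\nu'xy$. Since $\nu\nu'x$ is not accepted, the names are linked. One of them is a master name, which determines $x$ and $y$. So the multiset is intended.
- If it has one name $\nu$, every two of its three sorts must form a non-accepted triple with $\nu$. This is impossible for a master name. For a term name, it forces the multiset of that term.

So every unintended multiset contributes to (1) either a constant or a multiple of a single integral $\int_TH$.

Apply Theorem 1. For a small rational $s$, give each sort mass $s^2$ and each master name mass $s$. Consider a term with coefficient $f$ and intended multiset $D$. Give its name mass $sf/(6\omega_D)$ if it is a triangle, and $sf/(3\omega_D)$ if it is a square. Then $D$ contributes $s^7f$ times that term, evaluated on the functions $H(\nu,\cdot,\cdot)$ and averaged over the tag of $\nu$.

A link contributes $2s^6w\,\mathbb E[H_\nu H_{\nu'}]$. Here $H_\nu=H(\nu,x,y)$, and $w>0$ does not depend on $s$. Choose the $\kappa_T$ to cancel the unintended linear terms, and to complete each link using
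$$2H_\nu H_{\nu'}-H_\nu-H_{\nu'}+1=\mathbf 1[H_\nu=H_{\nu'}].$$
The required linear coefficients are $O(s^6)$, and each free profile has measure $\Theta(s^5)$. So $\kappa_T=O(s)$, which Theorem 1 permits for small $s$. Up to a rational constant, we obtain
$$\Psi=s^7\,\mathbb E\Big[F^\sharp+\frac1s\sum_{\text{links}}w\cdot\mathrm{def}\Big].$$
The expectation is over one independent tag for each name. The *defect* $\mathrm{def}$ of a link is the measure of $\{(x,y):H_\nu=H_{\nu'}\}$. The quantity $F^\sharp$ is $F$ with each term evaluated on the functions of its own name.

Fix the tags, and interpret each relation by the function of its positive master name. Each factor in $F^\sharp$ differs from the correct literal on a set of measure at most the sum of two defects. Terms are Lipschitz in $L^1$. So for small $s$, the bracket is at least $F+\sum\mathrm{def}$.

Conversely, copying any interpretation consistently to all names makes the bracket equal to $F$. This proves the statements about the supremum.

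At an optimal policy, for almost all tags, every defect vanishes and $F$ is minimal. The two master names of a relation have independent tags and complementary functions. Hence these functions do not depend on the tags, up to null sets. ∎

### 5.2. Counter Machines

We use nondeterministic machines with two counters, which start at zero in a state $q_0$. A transition changes the state and acts on one counter. It increments the counter, or decrements it if it is positive, or increments it if it is zero. The last operation followed by a decrement is a zero test. So it is undecidable whether a given state $q_h$ is reachable (Minsky, 1967, Chapter 14).

**Lemma 7.** *Given a machine, one can compute a density expression $F\ge0$ such that $F$ attains $0$ if $q_h$ is unreachable, and $\inf F>0$ otherwise.*

*Proof.* Each counter has four sorts $0,1,2,3$, joined by arcs $0\to1\to2\to3\to1$. The value $0$ belongs to sort $0$. A positive value belongs to the sort in $\{1,2,3\}$ congruent to it modulo $3$.

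Each arc carries a relation $S$, whose pairs we call edges. Each state $q$ has a relation $T_q$ for every choice of one sort from each counter.

Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the total measures of the in-neighbors and out-neighbors of $x$. On sort $0$, define $\mathrm{in}(x)=2$ instead. For each sort, include in $F$ the *flow condition*
$$\int(\mathrm{in}(x)-4\,\mathrm{out}(x))^2\,dx.$$
The arcs at a sort join it to distinct sorts. So this expands into a constant, triangles, and squares with positive coefficients.

Also include the integrals of the following *clauses*, over all applicable sorts:

- $1-T_{q_0}(x,y)$, where $x$ and $y$ have sort $0$;
- $T_{q_h}(x,y)$;
- $T_q(x,y)\,S(x,x')\,(1-T_{q'}(x',y))$ for an increment of the first counter from $q$ to $q'$, with $x$ restricted to sort $0$ if the transition requires zero;
- $T_q(x',y)\,S(x,x')\,(1-T_{q'}(x,y))$ for a decrement of the first counter;
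- the corresponding clauses for the second counter.

Suppose that $q_h$ is unreachable. For the first counter, choose disjoint sets $X_k$ of measure $2^{-k}$, each in the sort of the value $k$. Let $S=\bigcup_kX_k\times X_{k+1}$. Do the same with sets $X'_l$ for the second counter. Let $T_q$ be the union of $X_k\times X'_l$ over the reachable configurations $(q,k,l)$. All flow conditions and clauses vanish.

Now suppose that a run reaches $q_h$ in $t$ steps. Put $\alpha_k=16^{-k}$, and consider an interpretation with $F\le\alpha_t^2/16$. On each sort, $\int|\mathrm{in}-4\,\mathrm{out}|\le\alpha_t/4$.

For either counter, let $P_0$ be all of sort $0$. For $k\ge1$, let $P_k$ be the set of points in the sort of $k$ whose in-neighbors in $P_{k-1}$ have measure at least $\alpha_k/2$.

We claim that the edges leaving $P_{k-1}$ have measure at least $\alpha_k$, for $1\le k\le t$. For $k=1$ this follows from the flow condition on sort $0$. If it holds for $k$, then the edges entering $P_k$ have measure at least $\alpha_k/2$. So the edges leaving $P_k$ have measure at least $(\alpha_k/2-\alpha_t/4)/4\ge\alpha_{k+1}$.

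Choosing vertices backwards, we find that the paths $x_0,\dots,x_t$ from sort $0$ have measure at least $p=\prod_{k=1}^t(\alpha_k/2)$.

Draw $x_0,\dots,x_t$ and $y_0,\dots,y_t$ independently and uniformly from the appropriate sorts. With probability at least $p^2$, both sequences are paths. In that case, follow the run, reading a configuration $(q,k,l)$ as $T_q(x_k,y_l)$. One of its $t+2$ clauses must be violated. Each is violated with probability at most $F$, so $F\ge p^2/(t+2)$. ∎

### 5.3. Proofs of the Main Results

*Proof of Theorem 2.* By Lemmas 6 and 7, a machine gives an instance for $(3,4)$ and a rational $u$. If $q_h$ is unreachable, some policy has $U=u$. Otherwise $\sup U<u$. Applying Lemma 2(a) $m-3$ times and then Lemma 2(b) proves part 1.

For part 2, add three further pieces to $V$ in the proof of Lemma 6, each of mass $\epsilon/6$. Their multiset $T_0$ is free, with $\kappa_{T_0}=0$. All other multisets that meet them are labeled accept. Then decisions on $T_0$ do not affect $\Psi$.

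Accept the reports with profile $T_0$ whose tag in the first of these pieces is at most $t$. The quantity $G^4p_g$ is continuous in $t$. It increases at rate at least $h\mu^{T_0}$, because of the datasets made of such a report and a junk sample. This rate does not depend on $s$, while all other free decisions change $G^4p_g$ by only $O(s)$.

Let $p_g^*$ be the rational acceptance probability of the policy that makes the prescribed decisions, uses $t=1/2$, and accepts all other free reports. Define $p_b^*$ by $G^4p_g^*-B^4p_b^*=u$.

If $q_h$ is unreachable and $s$ is small, we can adjust $t$ in an optimal policy to attain both targets exactly. If $q_h$ is reachable, no policy meets them, even with randomization, because $\sup U<u$. Lemma 2(a) carries the targets over to larger $m$. ∎

*Proof of Theorem 3.* There are disjoint computably enumerable sets $A_1,A_2\subseteq\mathbb N$ such that no decidable set contains $A_1$ and avoids $A_2$ (Kleene, 1950). Two-counter machines compute every partial computable function when an integer $k$ is encoded as $2^k$ (Minsky, 1967). So there is a machine with an intermediate state $q^*$ such that:

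- its reachable configurations with state $q^*$ are the $(q^*,2^k,0)$ with $k\in A_1$;
- every run from the start to $q_h$ passes through $q^*$;
- $q_h$ is reachable from $(q^*,2^k,0)$ exactly when $k\in A_2$.

The machine first guesses and generates an element of $A_1$, and then searches for it in $A_2$.

The state $q_h$ is unreachable. By Lemmas 7, 6 and 2(b), we obtain an instance in which $\mathrm{OPT}$ is attained. Every optimal policy displays an interpretation with $F=0$.

In such an interpretation, the flow conditions hold almost everywhere. So almost every path from sort $0$ has a set of extensions of positive measure, to any given length. The clauses also hold almost everywhere.

For each $k$, consider the tuples consisting of a path $x_0,\dots,x_{2^k}$ for the first counter and a point $y_0$ of sort $0$ for the second. They have positive measure. Let $a_k$ be the measure of those with $T_{q^*}(x_{2^k},y_0)=1$, and let $a'_k$ be the measure of the rest. Extending the paths and following the relevant run shows that
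$$k\in A_1\implies a'_k=0,\qquad k\in A_2\implies a_k=0.$$

If the policy were computable, we could approximate $a_k$ and $a'_k$ until one of them was certified positive. This procedure always halts, and it would separate $A_1$ from $A_2$.

If the policy depended only on a finite partition, then the positivity of $a_k$ would be a question about walks in a fixed finite graph. That question is decidable, and it would again separate $A_1$ from $A_2$. ∎

## 6. Hardness for Every Report Size

We now turn to approximation, and to all values of $m$ and $n$. The notation in this section is independent of Sections 4 and 5.

**Theorem 4.** *For every fixed $1<m<n$, there is a constant $\alpha$ such that it is NP-hard to approximate $\mathrm{OPT}$ within an additive $t^{-\alpha}$ on instances with $t$ pieces.*

The performance of a given policy can be estimated by sampling. So unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm can output an efficiently evaluable policy that is optimal up to every inverse polynomial accuracy.

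We reduce from 3-Partition with distinct integers, which is strongly NP-hard (Hulett et al., 2008). After an affine change, the input consists of $N=3r$ distinct integers $x_j$ of polynomial magnitude and with sum zero, where $r\ge2$. The question is whether they split into $r$ triples of sum zero.

### 6.1. A Packing Problem

Choose inverse polynomials $\delta\gg\eta\gg\kappa$, each sufficiently small in terms of the input and the preceding ones. For $1\le j\le N$, let $w_j=1+\delta x_j$ and $\gamma_j=w_j^2$. Let $w_0=\eta$, $\gamma_0=3$ and $Z=\sum_{j\ge1}\gamma_j$.

A *layout* gives, for each $0\le j\le N$, a random set $S_j\subseteq[0,Z]$ of length $\gamma_j$. Two sets *clash* if their intersection has length at least $\kappa$. Let $P_{ij}$ be the probability that independent draws of $S_i$ and $S_j$ clash, and let
$$Q=\sum_{i,j=0}^Nw_iw_jP_{ij}.$$

**Lemma 8.** *If the partition exists, some layout has $Q=Z+6\eta+\eta^2/r$, and any two of its sets either clash or are disjoint. Otherwise every layout has $Q>Z+6\eta+\eta^2/(r-\frac12)$.*

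*Proof.* If the partition exists, let $S_1,\dots,S_N$ partition $[0,Z]$. The three sets of a zero-sum triple have total length $3+\delta^2\sum x_j^2$. Let $S_0$ be a fixed subset of length $3$ of their union, for a uniformly random triple of the partition. This gives the stated value.

Now suppose that there is no partition, and consider a layout with $Q\le Z+6\eta+\eta^2$. Draw $S_1,\dots,S_N$ independently. Let $\Omega=\sum_{i\ne j}|S_i\cap S_j|$, and call the draw *tidy* if $\Omega\le\delta/2$. Let $u$ be the probability that it is not tidy.

For distinct $i,j\ge1$, we have $w_iw_j\ge(1+\delta/2)\min(\gamma_i,\gamma_j)$. The function $f=\sum_{j\ge1}\mathbb E\,\mathbf 1_{S_j}$ has integral $Z$, so $\int f^2\ge Z$. Hence
$$\sum_{i,j\ge1}w_iw_jP_{ij}\ge\int f^2+\frac\delta2\,\mathbb E\,\Omega-2N^2\kappa\ge Z+\frac{\delta^2u}4-2N^2\kappa.\tag{8}$$

Draw $S_0$, and let $J$ be the set of $j\ge1$ for which $S_j$ clashes with it. In a tidy draw, these sets cover all but $\delta/4+N\kappa\le\delta/2$ of $S_0$. So either $|J|\ge4$, or $J$ is a triple with nonnegative sum. Thus $\sum_{j\in J}w_j\ge3$, and this sum is at least $3+\delta$ unless $J$ is a zero-sum triple.

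Let $u'$ be the probability that the draw is tidy and $J$ is not a zero-sum triple. Then
$$2\eta\sum_{j\ge1}w_jP_{0j}\ge2\eta(3-3u+\delta u').\tag{9}$$
Together with the bound on $Q$, inequalities (8) and (9) give $(\delta^2/4-6\eta)u+2\eta\delta u'\le2\eta^2$. So $u+u'\le2\eta/\delta$.

If the draw is tidy and $J$ is a zero-sum triple, then $S_0$ contains all but $\delta$ of each $S_j$ with $j\in J$. So two such draws of $S_0$ clash whenever their triples intersect.

The disjointness graph on zero-sum triples has no clique of size $r$. By Motzkin & Straus (1965), if its vertices have total weight $p$, then its ordered non-adjacent pairs, including equal ones, have weight at least $p^2/(r-1)$. Apply this to each tidy draw and use Jensen's inequality. We get $P_{00}\ge(1-u-u')^2/(r-1)$, and therefore
$$Q\ge Z+6\eta+\frac{\eta^2(1-2\eta/\delta)^2}{r-1}-2N^2\kappa>Z+6\eta+\frac{\eta^2}{r-\frac12}.\qquad∎$$

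### 6.2. Proof of Theorem 4

By Lemma 2, it suffices to take $m=2$ and unnormalized weights. Let $d=n-2$. We choose a large polynomial $c$, and then small inverse polynomials $\epsilon$ and $\tau$, in that order. Implied constants are polynomials that do not depend on $\epsilon$ or $\tau$.

Create a *ground* piece of mass $Z$ and cost $c$, which we identify with $[0,Z]$. For $0\le j\le N$, create a *label* piece of mass $\epsilon w_j/\gamma_j^d$ and cost $\gamma_j^d/c$. A piece of mass $\mu_i$ and cost $c_i$ has weights $g_i=\mu_i$ and $b_i=\tau^d\mu_ic_i$. Add a junk piece with $g_o=\tau$ and $b_o=\tau^{-2}$.

By Lemma 1, we may assume that reports containing junk are rejected. The $b$-weight of a dataset with $j$ non-junk samples has the factor $\tau^{n(j-2)}$. So $U$ is a constant minus $\Phi$, up to $O(\tau)$, where
$$\Phi=\int K\,d\mu^n+\binom n2\iint(1-H(x,y))\,c_xc_y\,d\mu^2$$
and the integrals are over non-junk samples. When $c^2$ exceeds the $d$-th power of the total mass, rejecting all pairs of ground samples does not increase $\Phi$. So assume that they are rejected.

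For a label sample $x$, let $S_x$ be the set of ground samples that are rejected together with $x$. Expanding by the number of label samples, $\Phi$ is a constant plus
$$n\int\phi_x+\binom n2\iint\Big[H(x,y)\,|S_x\cap S_y|^d+(1-H(x,y))\,c_xc_y\Big]+O(\epsilon^3).$$
The integrals are over label samples, and
$$\phi_x=|S_x|^{d+1}-(d+1)\gamma_x^d|S_x|+d\gamma_x^{d+1}\ge d\gamma_x^{d-1}(|S_x|-\gamma_x)^2.$$

Trim or extend each $S_x$ from the left so that its length is $\gamma_x$. This changes the second term by at most
$$O(\epsilon)\int\big||S_x|-\gamma_x\big|\le n\int\phi_x+O(\epsilon^3).$$
The resulting sets form a layout, with the tags of the labels as the source of randomness.

Take $c$ large enough that $c_xc_y\le\kappa^d$ for all labels. Then the bracket is at least $c_xc_y$ on every clashing pair. So, up to the same constant,
$$\Phi\ge\binom n2\epsilon^2c^{-2}Q-O(\epsilon^3).$$
For the first layout of Lemma 8, accepting exactly the clashing pairs of labels attains this bound up to $O(\epsilon^3)$.

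Lemma 8 therefore gives an inverse polynomial gap in $\sup U$ around an explicit threshold. All weights and their reciprocals are polynomially bounded, so Lemma 2 turns this into an inverse polynomial gap in $\mathrm{OPT}$. ∎

## 7. Conclusion

Testing between two known distributions has a simple exact solution when the agent shows one sample or all of them. We have shown that this simplicity does not extend to the cases in between. With three samples shown out of four, optimal policies can follow any hypergraph (Corollary 1), their performance is undecidable (Theorem 2), and they may all be uncomputable (Theorem 3). For every fixed $1<m<n$, accurate approximation is NP-hard (Theorem 4).

Our instances are finely tuned, and they do not rule out simple policies that are nearly optimal. Two questions about exact optimality also remain. Is the problem decidable when $m=2$? Does undecidability persist for all $m\ge3$ when the agent may hide more than one sample?
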